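# A CURVATURE THRESHOLD FOR THE EQUIVALENCE OF SUBGRADIENT EULER–LAGRANGE AND HAMILTONIAN CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar proved that the partially convexified Euler–Lagrange and Hamiltonian inclusions are equivalent when the Lagrangian and Hamiltonian are Legendre–Fenchel conjugates. Here the inner product is replaced by any $C^4$ coupling whose partial gradients are diffeomorphisms onto convex sets. Under Rockafellar's continuity and Lipschitz-type hypotheses, the equivalence is shown to persist exactly when the coupling satisfies the weak Ma–Trudinger–Wang curvature condition. Otherwise the right sides of the two inclusions can be any two intersecting compact convex sets. Carathéodory's transform for multiple integrals violates the condition once there are at least two independent and two dependent variables. For it we construct a polyconvex integral with a global minimizer that satisfies the Euler–Lagrange inclusion but has no conjugate field satisfying the Hamiltonian one. In dimension at least two, among couplings that attain all momenta and obey a sublinear upper Hessian bound, the equivalence singles out the inner product, up to reparameterization and separated terms.

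**Key words.** Euler–Lagrange inclusion, Hamiltonian inclusion, generalized conjugacy, Ma–Trudinger–Wang condition, Carathéodory transform.

**AMS subject classifications.** 49J52, 49K05, 49K10, 49N15, 49Q22

## 1. Introduction.

For a smooth Lagrangian, passing from the Euler–Lagrange equation to the Hamiltonian system is a matter of the chain rule. Without smoothness it takes a substantial theorem. Let $L(x,v)$ be convex in $v$, and let $H(x,p)$ be its Legendre–Fenchel conjugate in that argument. (We suppress the time variable.) Under an epi-continuity assumption and a condition of Lipschitz type, Rockafellar [1] established the equivalence of
$$\dot p\in\operatorname{con}\{w\mid (w,p)\in\partial L(x,\dot x)\}\tag{1.1}$$
and
$$\dot p\in\operatorname{con}\{w\mid (-w,\dot x)\in\partial H(x,p)\}.\tag{1.2}$$
These sharpen the conditions of Clarke [2], in which the whole subgradient set is convexified.

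Our notation is that of [1]. A vector $z$ is a *proximal subgradient* of $f$ at $y$ if $f(y)$ is finite and $f(y')\ge f(y)+\langle z,y'-y\rangle-O(|y'-y|^2)$. Consider proximal subgradients $z^\nu$ at points $y^\nu\to y$ with $f(y^\nu)\to f(y)$. The limits of such $z^\nu$ form $\partial f(y)$, and the limits of $\lambda^\nu z^\nu$ with $\lambda^\nu\searrow0$ form $\partial^\infty f(y)$.

Ioffe [3] and Bessis, Ledyaev and Vinter [4] later derived (1.2) from (1.1) under weaker assumptions. For nonconvex velocity sets, Clarke [5] proved the fully convexified Hamiltonian inclusion at strong local minimizers, and Vinter [6] showed that it can fail at $W^{1,1}$ local minimizers. All this work retains the Legendre–Fenchel transform, from which a nonconvex $L$ cannot be recovered.

Other transforms set up exact correspondences for other classes of Lagrangians, including nonconvex ones. We determine how far Rockafellar's theorem extends to them, using Moreau's scheme of conjugacy with respect to a coupling [7].

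Let $V,Q\subset\mathbb R^n$ be nonempty and open. Call $b\in C^4(V\times Q)$ an *admissible coupling* if each of the maps $\nabla_vb(v,\cdot)$ and $\nabla_qb(\cdot,q)$ is a diffeomorphism onto an open convex set. For $O\subset\mathbb R^m$ open, a *conjugate pair* consists of functions on $O\times V$ and $O\times Q$, with values in $(-\infty,\infty]$, such that
$$H(x,q)=\sup_{v\in V}\{b(v,q)-L(x,v)\},\qquad L(x,v)=\sup_{q\in Q}\{b(v,q)-H(x,q)\}.\tag{1.3}$$
Its *contact set* is $M=\{(x,v,q)\mid L(x,v)+H(x,q)=b(v,q)\}$. Put
$$S_L(x,v,q)=\{w\mid (w,\nabla_vb(v,q))\in\partial L(x,v)\},$$
$$S_H(x,v,q)=\{w\mid (w,\nabla_qb(v,q))\in\partial H(x,q)\}.$$
For $m=n$ and the momentum $p=\nabla_vb(\dot x,q)$, condition (1.1) and the counterpart of (1.2) read
$$\dot p\in\operatorname{con}S_L(x,\dot x,q),\qquad\qquad \dot p\in-\operatorname{con}S_H(x,\dot x,q).\tag{1.4}$$
The question is therefore whether
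$$\operatorname{con}S_L=-\operatorname{con}S_H.\tag{1.5}$$
For $b(v,q)=\langle q,v\rangle$ this is the conclusion of [1, Thm. 3.3]. If $L$ and $H$ are smooth, it holds on $M$ for every coupling, because $L+H-b$ is minimized there.

In the nonsmooth case the answer depends on fourth derivatives of $b$. Let $\hat q(v,\cdot)$ be the inverse of $\nabla_vb(v,\cdot)$, and define
$$A(v,p)=\nabla^2_{vv}b(v,\hat q(v,p)),\qquad \kappa(v,q;\xi,\eta)=\frac{d^2}{dt^2}\Big|_{t=0}\big\langle A\big(v,\nabla_vb(v,q)+t\eta\big)\xi,\xi\big\rangle .$$
The weak *Ma–Trudinger–Wang condition* of optimal transport [8], [9] requires throughout $V\times Q$ that
$$\kappa(v,q;\xi,\eta)\ge0\quad\text{whenever }\langle\xi,\eta\rangle=0.\tag{MTW}$$

As in [1], $L$ is *epi-continuous* if it is lower semicontinuous (lsc) and has recovery sequences: whenever $L(x,v)<\infty$ and $x^\nu\to x$, there are $v^\nu\to v$ with $L(x^\nu,v^\nu)\to L(x,v)$.

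**THEOREM 1.1.** *Let $b$ be an admissible coupling.*

(a) *Assume* (MTW), *and let $(L,H)$ be a conjugate pair with $L$ epi-continuous. Then $S_L$ and $S_H$ are empty off $M$. Let $(\bar x,\bar v,\bar q)\in M$ satisfy either of the conditions*
$$(w,0)\in\partial^\infty L(\bar x,\bar v)\ \Rightarrow\ w=0,\qquad\qquad (w,0)\in\partial^\infty H(\bar x,\bar q)\ \Rightarrow\ w=0.\tag{1.6}$$
*At this point $S_L$ and $S_H$ are nonempty and compact, and (1.5) holds.*

(b) *Assume that* (MTW) *is violated at $(\bar v,\bar q)$. Let $C,D\subset\mathbb R^m$ be any compact convex sets with $C\cap D\ne\emptyset$. There is a conjugate pair with $O=\mathbb R^m$ such that $L$ and $H$ are both epi-continuous, they are Lipschitz continuous around $(0,\bar v)$ and $(0,\bar q)$ respectively, and*
$$(0,\bar v,\bar q)\in M,\qquad S_L(0,\bar v,\bar q)=C,\qquad -S_H(0,\bar v,\bar q)=D.$$

The requirement $C\cap D\neq\emptyset$ is unavoidable (Proposition 2.1). The functions in (b) satisfy both conditions (1.6). Near the points in question they are sums of a convex and a smooth function, so passing to Clarke's subgradients changes nothing.

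Say that $b$ has the *dualization property* if the conclusions of (a) hold for all conjugate pairs with $L$ epi-continuous. By the theorem, this property is equivalent to (MTW).

A classical nonlinear coupling occurs for multiple integrals $\int_\Omega F(y,u,Du)\,dy$, where $\Omega\subset\mathbb R^d$, $u:\Omega\to\mathbb R^N$ and $F>0$. The Hamiltonian of De Donder and Weyl comes from the inner product of matrices, so for convex integrands [1, Thm. 3.3] covers it. The Hamiltonian of Carathéodory [10], [11, Ch. 7] is, in its global form,
$$K(y,x,q)=\sup_{v\in\mathbb R^{N\times d}}\frac{\det(I+q^Tv)}{F(y,x,v)}.\tag{1.7}$$
Indeed, for smooth $F$ and $\pi=\nabla_vF$, a maximizer satisfies $q=\pi(FI-v^T\pi)^{-1}$ and $K=F^{d-1}/\det(FI-v^T\pi)$. Up to sign conventions these are Carathéodory's formulas.

In our terms, $L=\log F$, $H=\log K$ and $b=\log\det(I+q^Tv)$. A *conjugate field* for $u$ is a measurable $q(\cdot)$ such that $Du(y)$ attains the supremum defining $K(y,u(y),q(y))$ for almost every $y$. Its momentum is $\pi=F\,\nabla_vb(Du,q)$. The Euler–Lagrange and Hamiltonian inclusions require the distribution $\operatorname{div}\pi$ to be a function satisfying, respectively,
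$$\operatorname{div}\pi\in F\operatorname{con}S_L(u,Du,q),\qquad\qquad \operatorname{div}\pi\in-F\operatorname{con}S_H(u,Du,q).\tag{1.8}$$
The first is the same as $\operatorname{div}\pi\in\operatorname{con}\{w\mid(w,\pi)\in\partial F\}$.

**THEOREM 1.2.** *Let $d,N\ge2$ and $\Omega=(0,1)^d$. There are positive, locally Lipschitz functions $F$ and $K$ on $\mathbb R^d\times\mathbb R^N\times\mathbb R^{N\times d}$, each the transform (1.7) of the other, with the following properties.*

(a) *$F$ is polyconvex in $v$, and $u\equiv0$ minimizes $\int_\Omega F(y,u,Du)\,dy$ over $W^{1,2}_0(\Omega;\mathbb R^N)$.*

(b) *The field $q\equiv0$ is conjugate for this $u$ and satisfies the Euler–Lagrange inclusion in (1.8).*

(c) *No conjugate field for this $u$ satisfies the Hamiltonian inclusion in (1.8), even if $\partial H$ is replaced by $\operatorname{con}\partial H$ in the definition of $S_H$.*

Within a large class of couplings, Rockafellar's theorem has no proper extension.

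**THEOREM 1.3.** *Let $n\ge2$, and let $b$ be admissible with $\nabla_vb(v,Q)=\mathbb R^n$ for all $v\in V$. Suppose that*
$$\limsup_{|p|\to\infty}\ \langle A(v,p)\xi,\xi\rangle/|p|\le0\quad\text{for all }v,\xi.\tag{1.9}$$
*Then $b$ has the dualization property if and only if $b(v,q)=\langle\Psi(q),v\rangle+\varphi(v)+\psi(q)$ for some functions $\varphi,\psi$ and some diffeomorphism $\Psi:Q\to\mathbb R^n$. This becomes false if the limit superior in (1.9) is only required to be finite.*

For example, consider the Hopf–Lax coupling $b=-k(v-q)$, where $k\in C^4(\mathbb R^n)$ is superlinear with positive definite Hessian and $n\geq 2$. It has the dualization property only when $k$ is quadratic, which is the kernel that drives the proof in [1].

The closest work on couplings is that of Loeper [12]. He showed that (MTW) is equivalent to the connectedness of the sections of contact sets, and to every local subgradient giving global contact. Direct proofs and extensions appear in [13], [14, Ch. 12] and [15]. Propositions 2.2 and 2.3 are versions of these known facts, proved here because our domains may be unbounded and our functions extended-real-valued.

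Those results involve no parameter $x$. When (MTW) fails, they provide subgradients off the contact set, whereas Theorem 1.1(b) requires a discrepancy at a point of contact. The new device is Lemma 3.3. It produces an isolated contact point near which $L$ and $H$ can be made to depend on $x$ in two unrelated ways.

## 2. Conjugacy framework and curvature.

Throughout, $b$ is admissible. By the inverse function theorem, $\hat q$ is $C^3$ on an open subset of $V\times\mathbb R^n$, so $A$ is $C^2$.

We use three standard facts from [16, Chs. 1–2].

- An lsc function that is finite on an open ball and has uniformly bounded proximal subgradients there is Lipschitz continuous on that ball.
- For locally Lipschitz $f$, the set $\partial f(y)$ is nonempty, and $\operatorname{con}\partial(-f)(y)=-\operatorname{con}\partial f(y)$.
- For locally Lipschitz $f_1,f_2$, one has $\partial(f_1+f_2)\subset\partial f_1+\partial f_2$.

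**PROPOSITION 2.1.** *Let $(L,H)$ be a conjugate pair with $L$ epi-continuous. Then $H$ is lsc, $M$ is closed in $O\times V\times Q$, and $L$ and $H$ are finite and continuous on $M$. If $(x,v,q)\in M$ and the two functions are Lipschitz continuous around $(x,v)$ and $(x,q)$, then $S_L(x,v,q)$ meets $-S_H(x,v,q)$.*

*Proof.* Let $(x^\nu,q^\nu)\to(x,q)$. For any $v$ with $L(x,v)<\infty$, a recovery sequence gives
$$H(x^\nu,q^\nu)\ge b(v^\nu,q^\nu)-L(x^\nu,v^\nu)\to b(v,q)-L(x,v).$$
Hence $H$ is lsc, and $M=\{L+H\le b\}$ is closed. On $M$ two lsc functions have a finite continuous sum, so each is finite and continuous. For the last assertion, apply the sum rule to $L+H-b$ at its minimizer $(x,v,q)$. □

Next we put the curvature in symmetric form. Fix $(\bar v,\bar q)$ and $\xi,\eta$. Let $J=(\partial_{v_i}\partial_{q_j}b)(\bar v,\bar q)$, $\zeta=J^T\xi$ and $\theta=J^{-1}\eta$. For small $s,t$, define $v_s,q_t$ by
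$$\nabla_qb(v_s,\bar q)=\nabla_qb(\bar v,\bar q)+s\zeta,\qquad \nabla_vb(\bar v,q_t)=\nabla_vb(\bar v,\bar q)+t\eta.\tag{2.1}$$
Then $\dot v_0=\xi$, $\dot q_0=\theta$ and $\langle\zeta,\theta\rangle=\langle\xi,\eta\rangle$. We have
$$\partial_s^2\big|_{s=0}b(v_s,q_t)=\langle\nabla^2_{vv}b(\bar v,q_t)\xi,\xi\rangle+\langle\nabla_vb(\bar v,q_t),\ddot v_0\rangle,$$
and the last term is affine in $t$. This yields the familiar formula
$$\kappa(\bar v,\bar q;\xi,\eta)=\partial_s^2\partial_t^2\big|_{s=t=0}\,b(v_s,q_t).\tag{2.2}$$
Thus (MTW) is unchanged when $v$ and $q$ trade roles, and the next two propositions also apply after that exchange.

**PROPOSITION 2.2.** *Assume* (MTW). *Let $q_0,q_1\in Q$, and let $v_s$, $0\le s\le1$, be a curve in $V$ with $\nabla_qb(v_s,q_0)$ affine in $s$. Then $h(s)=b(v_s,q_1)-b(v_s,q_0)$ satisfies $h(s)\le\max\{h(0),h(1)\}$.*

*Proof.* We may suppose the curve is nonconstant, so that $\dot v_s$ never vanishes. Fix $s$ and put
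$$\xi=\dot v_s,\qquad p=\nabla_vb(v_s,q_0),\qquad \eta=\nabla_vb(v_s,q_1)-p.$$
Then $h'(s)=\langle\eta,\xi\rangle$. The function
$$j(q)=\partial_s^2\,b(v_s,q)=\langle\nabla^2_{vv}b(v_s,q)\xi,\xi\rangle+\langle\nabla_vb(v_s,q),\ddot v_s\rangle$$
has $\nabla j(q_0)=\partial_s^2\nabla_qb(v_s,q_0)=0$. By admissibility, $q_t=\hat q(v_s,p+t\eta)$ is defined for $0\le t\le1$. Taylor's formula for $j(q_t)$ gives
$$h''(s)=j(q_1)-j(q_0)=\int_0^1(1-t)\,\kappa(v_s,q_t;\xi,\eta)\,dt.$$

Here $\kappa$ is a quadratic form in $\eta$ that is nonnegative on $\xi^\perp$. Split $\eta$ into its components along $\xi$ and $\xi^\perp$. Since $(s,t)$ ranges over a compact set, we obtain $h''\ge-c|h'|$ for a constant $c$.

Consequently $e^{cs}h'$ is nondecreasing wherever it is positive, so once $h'$ is positive it remains so. If $h(s)>h(0)$, it follows that $h(s)\le h(1)$. □

**PROPOSITION 2.3.** *Assume* (MTW), *and let $(L,H)$ be a conjugate pair. If $p_0=\nabla_vb(v_0,q_0)$ is a proximal subgradient of $L(x,\cdot)$ at $v_0$, then $(x,v_0,q_0)\in M$.*

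*Proof.* Otherwise there is a $v_1$ for which
$$L(x,v_1)-b(v_1,q)<L(x,v_0)-b(v_0,q)\tag{2.3}$$
holds at $q=q_0$, and hence for all $q$ near $q_0$. For such $q$, join $v_0$ to $v_1$ by the curve along which $\nabla_qb(\cdot,q)$ is affine. Its initial velocity $\xi(q)$ is nonzero and continuous in $q$.

The function $L(x,\cdot)-b(\cdot,q)$ is the supremum over $q'$ of $b(\cdot,q')-b(\cdot,q)-H(x,q')$. By Proposition 2.2 and (2.3), its maximum along the curve is attained at $v_0$. The subgradient inequality then forces
$$\langle p_0-\nabla_vb(v_0,q),\,\xi(q)\rangle\le0.$$
For $q=\hat q(v_0,p_0-\varepsilon\xi(q_0))$ this says $\langle\xi(q_0),\xi(q)\rangle\le0$, which is false for small $\varepsilon>0$. □

**PROPOSITION 2.4.** *Assume* (MTW), *and let $(L,H)$ be a conjugate pair with $L$ epi-continuous. Then $S_L$ is empty off $M$. Its graph is the closure, relative to $O\times V\times Q\times\mathbb R^m$, of the set $G$ of all $(x,v,q,w)$ such that $(w,\nabla_vb(v,q))$ is a proximal subgradient of $L$ at $(x,v)$. The first condition in (1.6), at a point of $M$, makes $S_L$ bounded near that point. The corresponding statements hold for $S_H$.*

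*Proof.* Elements of $G$ have $(x,v,q)\in M$ by Proposition 2.3. Since $M$ is closed and $L$ is continuous on it, the closure of $G$ lies over $M$ and within the graph of $S_L$.

Conversely, let $w\in S_L(x,v,q)$, and take proximal subgradients $(w^\nu,p^\nu)\to(w,\nabla_vb(v,q))$ at points $(x^\nu,v^\nu)\to(x,v)$. Then $q^\nu=\hat q(v^\nu,p^\nu)$ is eventually defined and tends to $q$. So $(x,v,q,w)$ is in the closure of $G$.

If $S_L$ is unbounded near $(\bar x,\bar v,\bar q)\in M$, there are elements of $G$ with $(x^\nu,v^\nu,q^\nu)\to(\bar x,\bar v,\bar q)$ and $|w^\nu|\nearrow\infty$. The values of $L$ converge to $L(\bar x,\bar v)$. Dividing the subgradients by $|w^\nu|$ and passing to a subsequence yields $(w,0)\in\partial^\infty L(\bar x,\bar v)$ with $|w|=1$, contrary to (1.6).

Only Propositions 2.1 and 2.3 were used, so the argument applies to $H$ as well. □

## 3. The two main arguments.

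We first treat couplings that satisfy (MTW). As in [1], the plan is to regularize and then use the symmetry of convexified subgradients of a Lipschitz function. Fenchel's duality theorem is unavailable, and a direct estimate takes its place.

**LEMMA 3.1.** *Under the assumptions of Proposition 2.4, let $(x_0,v_0,q_0)\in M$ and $\lambda>0$. For a closed ball $B\subset V$ centered at $v_0$, put*
$$R_L(x)=\min_{v\in B}\big\{L(x,v)-b(v,q_0)+\tfrac\lambda2|v-v_0|^2\big\}.$$
*Near $x_0$ this function is finite and lsc. There are points $(x,v_x,q_x)\in M$, tending to $(x_0,v_0,q_0)$ as $x\to x_0$, such that*
$$\nabla_vb(v_x,q_x)=\nabla_vb(v_x,q_0)-\lambda(v_x-v_0)\tag{3.1}$$
*and every proximal subgradient of $R_L$ at $x$ lies in $S_L(x,v_x,q_x)$. The same holds with $(L,v)$ and $(H,q)$ interchanged.*

*Proof.* Lower semicontinuity follows from that of $L$ and the compactness of $B$. At $x_0$ the unique minimizer is $v_0$. Recovery sequences at $(x_0,v_0)$ give $\limsup_{x\to x_0}R_L(x)\le R_L(x_0)$. Hence $R_L$ is finite near $x_0$, and by lower semicontinuity any choice of minimizers $v_x$ tends to $v_0$.

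Once $v_x$ is interior to $B$, the right side of (3.1) is a proximal subgradient of $L(x,\cdot)$ at $v_x$. For $x$ near $x_0$, equation (3.1) defines $q_x$, and $q_x\to q_0$. Proposition 2.3 gives $(x,v_x,q_x)\in M$.

For $v\in B$ we have
$$L(x',v)\ge R_L(x')+b(v,q_0)-\tfrac\lambda2|v-v_0|^2,$$
with equality at $(x,v_x)$. If $w$ is a proximal subgradient of $R_L$ at $x$, then $(w,\nabla_vb(v_x,q_x))$ is therefore one of $L$ at $(x,v_x)$.

To interchange the roles we need $H$ to be lsc, which it is, and to have recovery sequences at $(x_0,q_0)$. The points $q_x$ supply these, since $H$ is continuous on $M$. □

**THEOREM 3.2.** *Under the assumptions of Proposition 2.4, suppose that $S_L$ or $S_H$ is bounded on an open set $W\subset O\times V\times Q$. At every point of $M\cap W$, both sets are then nonempty and compact, and (1.5) holds.*

*Proof.* The tools we use are symmetric in $L$ and $H$, so suppose $S_H$ is bounded on $W$. It suffices to prove that $S_H\ne\emptyset$ and $S_L\subset-\operatorname{con}S_H$ on $M\cap W$. For then $S_L$ is also bounded on $W$, and the argument can be reversed. Compactness follows from the closedness of the graphs.

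Let $(x_0,v_0,q_0)\in M\cap W$ and $\delta>0$. For a closed ball $B'\subset Q$ centered at $q_0$, put
$$R_H(x)=\min_{q\in B'}\{H(x,q)-b(v_0,q)+\delta|q-q_0|^2\}.$$
Then $R_H(x_0)=-L(x_0,v_0)$. By Lemma 3.1 the proximal subgradients of $R_H$ are bounded near $x_0$, so $R_H$ is Lipschitz continuous there. The same lemma and the closed graph of $S_H$ give
$$\emptyset\ne\partial R_H(x_0)\subset S_H(x_0,v_0,q_0).\tag{3.2}$$
This holds for every $\delta>0$.

Now let $(w,\nabla_vb(v_0,q_0))$ be a proximal subgradient of $L$ at $(x_0,v_0)$. For some $\rho>0$ and all $(x,v)$ near $(x_0,v_0)$,
$$L(x,v)\ge L(x_0,v_0)+\langle w,x-x_0\rangle+b(v,q_0)-b(v_0,q_0)-\rho|x-x_0|^2-\rho|v-v_0|^2.\tag{3.3}$$
Take $(v_x,q_x)$ as in (3.1) with $\lambda=\rho+2$. Since $\hat q$ is locally Lipschitz, there is a $c>0$ with $|q_x-q_0|\le c|v_x-v_0|$ for $x$ near $x_0$. Choose $\delta=c^{-2}$, and define
$$E(v,q)=b(v,q)-b(v,q_0)-b(v_0,q)+b(v_0,q_0).$$

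We have $E(v_0,q_x)=0$ and $\nabla_vE(v_x,q_x)=-\lambda(v_x-v_0)$. Moreover, $\nabla^2_{vv}E(\cdot,q_x)\to0$ uniformly near $v_0$ as $x\to x_0$. Expanding $E(\cdot,q_x)$ about $v_x$ and evaluating at $v_0$, we find for $x$ near $x_0$ that
$$E(v_x,q_x)\le-(\rho+1)|v_x-v_0|^2.$$

Use $q_x$ as a competitor in $R_H(x)$. Since $H(x,q_x)=b(v_x,q_x)-L(x,v_x)$, inequality (3.3) gives
$$\begin{aligned}R_H(x)&\le R_H(x_0)-\langle w,x-x_0\rangle+\rho|x-x_0|^2+E(v_x,q_x)+\rho|v_x-v_0|^2+\delta|q_x-q_0|^2\\&\le R_H(x_0)-\langle w,x-x_0\rangle+\rho|x-x_0|^2.\end{aligned}$$
Thus $w\in\partial(-R_H)(x_0)\subset-\operatorname{con}\partial R_H(x_0)$. By (3.2), $w\in-\operatorname{con}S_H(x_0,v_0,q_0)$.

By Proposition 2.4, every element of $S_L$ at a point of $M\cap W$ is a limit of such vectors $w$, taken at nearby points. Write each $-w$ as a convex combination of $m+1$ elements of $S_H$. Boundedness and the closed graph allow passage to the limit along a subsequence. □

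We turn to the construction. For a fixed $(\bar v,\bar q)$, let
$$\Delta(v,q)=b(v,q)-b(v,\bar q)-b(\bar v,q)+b(\bar v,\bar q).$$
A *negative cross* at $(\bar v,\bar q)$ consists of points $v_\pm\in V$ and $q_\pm\in Q$ such that, for some vectors $\eta$ and $\zeta$,
$$\nabla_v\Delta(\bar v,q_\pm)=\pm\eta,\qquad \nabla_q\Delta(v_\pm,\bar q)=\pm\zeta,\qquad \Delta(v_i,q_j)<0\quad\text{for all }i,j\in\{+,-\}.\tag{3.4}$$
The inner product has no negative cross, since for it the four values sum to zero.

Any violation of (MTW) at $(\bar v,\bar q)$ produces one. To see this, let $\langle\xi,\eta\rangle=0$ and $\kappa=\kappa(\bar v,\bar q;\xi,\eta)<0$, and take the curves (2.1). The function $\Delta(v_s,q_t)$ vanishes on both axes. Its $s$-derivative at $s=0$ is $t\langle\eta,\xi\rangle=0$, and its $t$-derivative at $t=0$ is $s\langle\zeta,\theta\rangle=0$. Taylor's formula in each variable, together with (2.2), yields
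$$\Delta(v_s,q_t)=s^2t^2\big(\tfrac14\kappa+o(1)\big).\tag{3.5}$$
So $v_{\pm s}$ and $q_{\pm s}$ form a negative cross for small $s>0$.

**LEMMA 3.3.** *Given a negative cross, there are constants $\gamma,\mu>0$ and compact neighborhoods $V'\subset V$ of $\bar v$ and $Q'\subset Q$ of $\bar q$, with $q_\pm\in Q'$, for which the following holds. Put*
$$f(v)=|\langle\eta,v-\bar v\rangle|+\mu|v-\bar v|^2,\qquad g(q)=|\langle\zeta,q-\bar q\rangle|+\mu|q-\bar q|^2.$$
*Let $\alpha,\beta$ be bounded Lipschitz functions on $\mathbb R^m$ with $0\le\alpha-\beta\le\gamma$. Then there are bounded continuous functions $L_0$ on $\mathbb R^m\times V'$ and $H_0$ on $\mathbb R^m\times Q'$, uniformly Lipschitz in $x$ and depending on $x$ only through $\alpha(x),\beta(x)$, such that:*

(i) *$L_0+H_0\ge\Delta$, and $H_0(x,q_\pm)=-\alpha(x)$.*

(ii) *Any functions $L_1\le L_0$ and $H_1\le H_0$ with $L_1+H_1\ge\Delta$ on $\mathbb R^m\times V'\times Q'$ satisfy*
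$$L_1(x,v)=\alpha(x)+f(v),\qquad H_1(x,q)=-\beta(x)+g(q)\tag{3.6}$$
*for all $x$ and all $v,q$ in fixed neighborhoods of $\bar v,\bar q$.*

*Proof.* By (3.4), $v_\pm\ne\bar v$ and $q_\pm\ne\bar q$. Let $V_0$ be a small closed ball about $\bar v$, and let $V_1$ be the union of small closed balls about $v_\pm$. Define $Q_0,Q_1$ likewise. We can arrange that $V_0\cap V_1=\emptyset$, that $Q_0\cap Q_1=\emptyset$, and that $\Delta\le-\gamma<0$ on $V_1\times Q_1$.

Set $V'=V_0\cup V_1$ and $Q'=Q_0\cup Q_1$. Let $\mu>0$ bound the operator norm of the Hessian of $\Delta$ on $V'\times Q'$. The functions
$$f^*(q)=\max_{v\in V_0}\{\Delta(v,q)-f(v)\},\qquad g^*(v)=\max_{q\in Q_0}\{\Delta(v,q)-g(q)\}$$
are continuous. They are nonnegative, as one sees by testing with $\bar v$ and $\bar q$. Define
$$L_0(x,v)=\begin{cases}\alpha(x)+f(v),&v\in V_0,\\ \beta(x)+g^*(v),&v\in V_1,\end{cases}\qquad H_0(x,q)=\begin{cases}-\beta(x)+g(q),&q\in Q_0,\\ -\alpha(x)+f^*(q),&q\in Q_1.\end{cases}$$

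On $V_0\times Q_1$ and $V_1\times Q_0$, the inequality in (i) follows from the definitions of $f^*$ and $g^*$. On $V_0\times Q_0$, integration of the mixed derivative gives
$$\Delta(v,q)\le\mu|v-\bar v|\,|q-\bar q|\le f(v)+g(q)\le L_0+H_0.$$
On $V_1\times Q_1$ we have $L_0+H_0\ge\beta-\alpha\ge-\gamma\ge\Delta$.

We claim that every $v$ near $\bar v$ has a partner $q\in Q_1$ with $f(v)+f^*(q)=\Delta(v,q)$. Choose a sign $\sigma$ with $\sigma\langle\eta,v-\bar v\rangle\ge0$. The equation
$$\nabla_v\Delta(v,q)=\sigma\eta+2\mu(v-\bar v)$$
has the solution $q_\sigma$ when $v=\bar v$. By the continuity of $\hat q$, it has a solution $q\in Q_1$ when $v$ is near $\bar v$. The function
$$v'\mapsto\sigma\langle\eta,v'-\bar v\rangle+\mu|v'-\bar v|^2-\Delta(v',q)$$
is convex on $V_0$ and stationary at $v$, so it is minimized there. It lies below $f-\Delta(\cdot,q)$ and agrees with it at $v$. This proves the claim. At $v=\bar v$ both signs are allowed, so $f^*(q_\pm)=0$, which completes (i).

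For $v$ near $\bar v$ and its partner $q$, the assumptions of (ii) give
$$\Delta(v,q)\le L_1(x,v)+H_1(x,q)\le L_0(x,v)+H_0(x,q)=\Delta(v,q).$$
Hence $L_1(x,v)=L_0(x,v)$. In the same way every $q$ near $\bar q$ has a partner in $V_1$, and $H_1(x,q)=H_0(x,q)$ there. □

*Proof of Theorem 1.1.* Part (a) follows from Proposition 2.4 and Theorem 3.2.

For (b), take the negative cross furnished by (3.5). For $\alpha,\beta$ as in Lemma 3.3, define on all of $V$ and $Q$
$$L_1(x,v)=\max_{q\in Q'}\{\Delta(v,q)-H_0(x,q)\},\qquad H_1(x,q)=\sup_{v\in V}\{\Delta(v,q)-L_1(x,v)\}.$$
Then $L_1\le L_0$ on $V'$ by (i). By definition, $H_1\le H_0$ on $Q'$ and $L_1+H_1\ge\Delta$ everywhere. The last two inequalities show that $L_1=\sup_{q\in Q}\{\Delta-H_1\}$. Therefore
$$L=L_1+b(v,\bar q),\qquad H=H_1+b(\bar v,q)-b(\bar v,\bar q)$$
is a conjugate pair for $b$.

The function $L$ is locally Lipschitz, and it is Lipschitz in $x$ with a constant $c$ independent of $v$. So $H(x',q)\le H(x,q)+c|x'-x|$. As $H$ is lsc by Proposition 2.1, both functions are epi-continuous. By (ii), for $v$ near $\bar v$ and $q$ near $\bar q$,
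$$L(x,v)=\alpha(x)+f(v)+b(v,\bar q),\qquad H(x,q)=-\beta(x)+g(q)+b(\bar v,q)-b(\bar v,\bar q).\tag{3.7}$$

Let $\tau$ be the projection of $\mathbb R$ onto $[-\gamma/2,\gamma/2]$, and choose
$$\alpha(x)=\tau\Big(\max_{w\in C}\langle w,x\rangle\Big),\qquad \beta(x)=\tau\Big(\min_{w\in D}\langle w,x\rangle\Big).$$
Because $C$ meets $D$, we have $0\le\alpha-\beta\le\gamma$. Since $\alpha(0)=\beta(0)=0$, the point $(0,\bar v,\bar q)$ lies in $M$. Near $0$ the functions $\alpha$ and $-\beta$ are convex, with $\partial\alpha(0)=C$ and $\partial(-\beta)(0)=-D$. The convex functions $f$ and $g$ are minimized at $\bar v$ and $\bar q$. The remaining assertions can now be read from (3.7). □

## 4. Minimizers and particular transforms.

The discrepancy in Theorem 1.1(b) can occur along an optimal arc, and it cannot always be avoided by changing the adjoint arc.

**PROPOSITION 4.1.** *Let $b$ be admissible, with $V=\mathbb R^n$ and every $b(\cdot,q)$ convex, and suppose* (MTW) *fails. There are vectors $\bar v,\bar p$ and a conjugate pair, with $L$ locally Lipschitz on $\mathbb R^n\times\mathbb R^n$ and convex in $v$, such that $x(t)=t\bar v$ minimizes*
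$$\int_0^1L(x,\dot x)\,dt-\langle\bar p,x(1)\rangle$$
*over all absolutely continuous arcs with $x(0)=0$. The Euler–Lagrange inclusion in (1.4) holds along this arc with $p\equiv\bar p$. The Hamiltonian inclusion in (1.4) holds for no absolutely continuous $p$ satisfying the transversality condition $p(1)=\bar p$.*

*Proof.* Let (MTW) fail at $(\bar v,\bar q)$, which forces $n\ge2$. Put $\bar p=\nabla_vb(\bar v,\bar q)$ and choose a unit vector $e\perp\bar v$. Construct the pair (3.7) with $\beta(x)=\tau(\langle e,x\rangle)$ and $\alpha=\max\{\beta,0\}$.

Each $L(x,\cdot)$ is convex by (1.3) and has the subgradient $\bar p$ at $\bar v$ by (3.7). As $\alpha\ge0$,
$$L(x,v)\ge b(\bar v,\bar q)+\langle\bar p,v-\bar v\rangle,$$
with equality at $(t\bar v,\bar v)$. This proves both optimality and $(0,\bar p)\in\partial L(t\bar v,\bar v)$.

For $q$ near $\bar q$, formula (3.7) shows that $S_H(t\bar v,\bar v,q)$ is empty unless $0\in\partial g(q)$, that is, unless $q=\bar q$. In that case it equals $\{-e\}$. If $p(1)=\bar p$, then $q(t)=\hat q(\bar v,p(t))$ is near $\bar q$ for $t$ near $1$. The Hamiltonian inclusion would thus require both $p=\bar p$ and $\dot p=e$ almost everywhere on an interval, which is impossible. □

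By Theorems 1.1 and 1.3, one coupling to which this applies is $b(v,q)=|v+q|^2+|v+q|^4$ with $n\ge2$.

**PROPOSITION 4.2.** *The coupling $b(v,q)=\log\det(I+q^Tv)$ is admissible when $V=Q$ is the open unit ball of $\mathbb R^{N\times d}$ in the operator norm. It satisfies* (MTW) *if $\min\{N,d\}=1$, and violates it at every point otherwise.*

*Proof.* We have $p=\nabla_vb=q(I+v^Tq)^{-1}$, with inverse $q=p(I-v^Tp)^{-1}$. A matrix $p$ comes from some $q\in Q$ exactly when $p^Tp<(I-v^Tp)^T(I-v^Tp)$; this inequality itself makes $I-v^Tp$ invertible. It can be rewritten as
$$p^T(I-vv^T)p+v^Tp+p^Tv<I,$$
which defines a convex set because $I-vv^T>0$. Since $b(v,q)=b(q,v)$, the coupling is admissible.

A second differentiation gives $\langle A(v,p)\xi,\xi\rangle=-\operatorname{tr}\big((p^T\xi)^2\big)$. Hence
$$\kappa=-2\operatorname{tr}\big((\eta^T\xi)^2\big),\qquad\text{while}\qquad\langle\xi,\eta\rangle=\operatorname{tr}(\eta^T\xi).$$
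If $\min\{N,d\}=1$, then $\eta^T\xi$ has rank at most one, so $\kappa=-2\langle\xi,\eta\rangle^2$ vanishes on orthogonal pairs. Otherwise, in terms of matrix units, $\xi=E_{11}-E_{22}$ and $\eta=E_{11}+E_{22}$ are orthogonal and give $\kappa=-4$. □

*Proof of Theorem 1.2.* Take the coupling of Proposition 4.2 and $(\bar v,\bar q)=(0,0)$. Then $\Delta=b$, $\nabla_vb(0,q)=q$ and $\nabla_qb(v,0)=v$. The matrices
$$q_\pm=\pm\tfrac12(E_{11}+E_{22}),\qquad v_\pm=\pm\tfrac12(E_{11}-E_{22})$$
form a negative cross with $\eta=q_+$ and $\zeta=v_+$, all four values of $\Delta$ being $\log\frac{15}{16}$. Apply Lemma 3.3 with $m=N$, $\beta(x)=\tau(x_1)$ and $\alpha=\max\{\beta,0\}$.

We first extend the data to all matrices. Let $\Lambda(v)$ be the vector of $d\times d$ minors of the block matrix $\binom Iv$. By the Cauchy–Binet formula, $\det(I+q^Tv)=\langle\Lambda(q),\Lambda(v)\rangle$. Choose $\varepsilon>0$ with $\varepsilon|\Lambda(v)|\le e^{L_0(x,v)}$ on $\mathbb R^N\times V'$, and put
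$$F_0(x,v)=\max\Big\{\varepsilon|\Lambda(v)|,\ \max_{q\in Q'}e^{-H_0(x,q)}\det(I+q^Tv)\Big\},\qquad K_0(x,q)=\sup_{v\in\mathbb R^{N\times d}}\frac{\det(I+q^Tv)}{F_0(x,v)}.$$
The function $F_0$ is positive, locally Lipschitz and polyconvex. Its logarithm is Lipschitz in $x$ uniformly in $v$, and $|\Lambda(v)|/F_0\le1/\varepsilon$. So $K_0$ is finite and locally Lipschitz, and it is positive by the choice $v=0$.

At each $v$, the function $F_0(x,\cdot)$ is touched from below by some $c\det(I+q^T\cdot)$ with $c>0$. (For the first term in the maximum, take $q=v$ and $c=\varepsilon/|\Lambda(v)|$.) For this $q$ we have $K_0(x,q)=1/c$. Hence $F_0$ is in turn the transform of $K_0$.

The functions $\log F_0$ and $\log K_0$ satisfy the assumptions of Lemma 3.3(ii). For small $v$ and $q$, therefore,
$$F_0(x,v)=e^{\alpha(x)+f(v)},\qquad K_0(x,q)=e^{-\beta(x)+g(q)}.\tag{4.1}$$

Suppose $K_0(0,q)=1$. Then $\det(I+q^Tv)\le e^{f(v)}$ for small $v$. To first order this says $\langle q,v\rangle\le|\langle q_+,v\rangle|$ for all $v$, so $q=rq_+$ with $|r|\le1$. By (4.1), $K_0(0,q)>1$ for small $q\neq0$. Thus, for some $r_0\in(0,1)$,
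$$K_0(0,q)=1\quad\Longrightarrow\quad q=rq_+\ \text{ with }\ r=0\ \text{ or }\ r_0\le|r|\le1.\tag{4.2}$$

Now let $\omega(y)=(2/r_0)^{y_2}$ and define
$$F(y,x,v)=\omega^2F_0(x,v/\omega),\qquad K(y,x,q)=\omega^{-2}K_0(x,\omega q).$$
These are again transforms of each other, and $F$ is polyconvex.

(a) Since $H_0(x,q_\pm)=-\alpha(x)\le0$ and $F_0>0$, we have $F_0(x,v)\ge\det(I+q_\pm^Tv)$. Averaging over the two signs gives
$$F(y,x,v)\ge\omega(y)^2+\tfrac14(v_{11}v_{22}-v_{12}v_{21}).$$
This minor of $Du$ has integral zero for $u\in W_0^{1,2}(\Omega;\mathbb R^N)$, and $F(y,0,0)=\omega(y)^2$. So $u\equiv0$ is a minimizer.

(b) By (4.1), $F(y,0,0)K(y,0,0)=1$, so $q\equiv0$ is a conjugate field, with momentum $\pi\equiv0$. Also by (4.1), $F(y,\cdot,\cdot)$ has a local minimum at $(0,0)$. Hence the Euler–Lagrange inclusion holds.

(c) Let $q(\cdot)$ be any conjugate field for $u\equiv0$. Then $K_0(0,\omega q)=1$ almost everywhere, so $\omega q=r(y)q_+$ with $r(y)$ as in (4.2). The momentum is $\pi=\omega^2q=\omega r\,q_+$.

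Suppose the Hamiltonian inclusion holds, with $\operatorname{con}\partial H$ in place of $\partial H$. Since $H=\log K$ depends on $x$ only through $x_1$, the second component of the inclusion says that $\partial(\omega r)/\partial y_2=0$. So $\omega r$ is essentially constant on almost every segment of $\Omega$ parallel to the $y_2$-axis. Along such a segment $\omega$ runs from $1$ to $2/r_0$, and (4.2) forces the constant to be zero.

Thus $q=0$ and $\operatorname{div}\pi=0$ almost everywhere. But by (4.1), every element of $\operatorname{con}\partial H$ at $(x,q)=(0,0)$ has $x$-component $-e_1$. The inclusion then demands $\operatorname{div}\pi=\omega^2e_1$, a contradiction. □

*Proof of Theorem 1.3.* For a coupling of the stated form, $A$ is independent of $p$. So $\kappa=0$, and Theorem 1.1(a) applies.

Conversely, the dualization property implies (MTW) by Theorem 1.1(b). For $\eta\perp\xi$, the function $t\mapsto\langle A(v,p+t\eta)\xi,\xi\rangle$ is then convex on all of $\mathbb R$, and (1.9) makes it constant. The $p$-gradient of $\langle A\xi,\xi\rangle$ is therefore parallel to $\xi$. Writing $\partial_k=\partial/\partial p_k$, we obtain the polynomial identities in $\xi$
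$$\xi_j\langle(\partial_kA)\xi,\xi\rangle=\xi_k\langle(\partial_jA)\xi,\xi\rangle.$$

As $n\ge2$, divisibility gives $\langle(\partial_kA)\xi,\xi\rangle=2\xi_k\langle a,\xi\rangle$ for a $C^1$ vector field $a(v,p)$ independent of $k$. The symmetry of second derivatives gives $\xi_k\langle\partial_ja,\xi\rangle=\xi_j\langle\partial_ka,\xi\rangle$. Hence $\partial_ja=c\,e_j$ with $c$ independent of $j$.

For fixed $v$, the component $a_j$ depends only on $p_j$, and so does $c=\partial_ja_j$. This is true for every $j$, so $c$ is independent of $p$. Integrating,
$$\langle A(v,p)\xi,\xi\rangle=\langle A(v,0)\xi,\xi\rangle+2\langle a(v,0),\xi\rangle\langle p,\xi\rangle+c(v)\langle p,\xi\rangle^2,\tag{4.3}$$
with coefficients continuous in $v$.

Suppose $c(v_0)\ne0$. Fix $\xi\ne0$ and a segment $v_0+s\xi$, $0\le s\le s_0$, in $V$ on which $c$ does not vanish. For every $q$, the function $z(s)=\langle\nabla_vb(v_0+s\xi,q),\xi\rangle$ exists on $[0,s_0]$. By (4.3) it solves the Riccati equation
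$$z'=\langle A(v_0+s\xi,0)\xi,\xi\rangle+2\langle a(v_0+s\xi,0),\xi\rangle z+c(v_0+s\xi)z^2.$$
Since $\nabla_vb(v_0,Q)=\mathbb R^n$, every initial value occurs. But solutions whose initial value is sufficiently large and has the sign of $c$ blow up before $s_0$. Hence $c\equiv0$.

Taking $p=\pm t\xi$ in (1.9) now gives $a(v,0)=0$, so $\nabla^2_{vv}b$ is independent of $q$. The set $V$ is connected, being diffeomorphic to a convex set. Therefore $b(v,q)-b(v,q_0)$ is affine in $v$ for any fixed $q_0$. This is the required representation, with $\varphi=b(\cdot,q_0)$. The map $\Psi=\nabla_vb(v,\cdot)-\nabla\varphi(v)$ is a diffeomorphism onto $\mathbb R^n$.

For the last assertion we use a family of the type considered in [8] and [13, Ex. 2.4]:
$$b_\varepsilon(v,q)=\langle q,v\rangle+\varepsilon\,\phi(v)\phi(q),\qquad\phi(z)=\sqrt{1+|z|^2},\qquad|\varepsilon|<1.$$
The map $q\mapsto p=q+\varepsilon\phi(q)\nabla\phi(v)$ differs from the identity by a contraction. So $b_\varepsilon$ is admissible on $\mathbb R^n\times\mathbb R^n$ and attains all momenta. We have $A=\varepsilon\phi(\hat q)\nabla^2\phi(v)$, which is $O(|p|)$ at infinity and depends on $p$ when $\varepsilon\ne0$.

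Let $q_t=\hat q(v,p+t\eta)$ with $\eta\ne0$, and let $\ell(t)=\phi(q_t)$. Then $\ddot q_t=-\varepsilon\ell''\,\nabla\phi(v)$, whence
$$\ell''=\frac{\langle\nabla^2\phi(q_t)\dot q_t,\dot q_t\rangle}{1+\varepsilon\langle\nabla\phi(q_t),\nabla\phi(v)\rangle}>0,\qquad \kappa=\varepsilon\,\ell''(0)\,\langle\nabla^2\phi(v)\xi,\xi\rangle.$$
By Theorem 1.1, for $n\ge2$ the coupling $b_\varepsilon$ has the dualization property exactly when $\varepsilon\ge0$. The values $\varepsilon>0$ show that (1.9) cannot be weakened to a finite bound. □
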